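\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,natbib,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dx}{\mathrm{d}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\wreg}{\overline{\mathrm{Reg}}}
\newcommand{\tmu}{\tilde{\mu}}
\newcommand{\ts}{\tilde{\sigma}}

\title{No Prior Makes Thompson Sampling Uniformly Logarithmic:\\ The Price of Probability Matching in Bandit Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thompson sampling (TS) needs a prior, and its optimality is usually established for particular priors in particular reward models.
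Lee, Chiang, and Sugiyama asked whether some default prior performs well in general, and suggested the reference prior as a baseline.
We show that a good default can fail to exist even with a single unknown parameter.
Under Student-$t$ noise with known scale and $\nu>1$ degrees of freedom, \emph{every} prior, proper or improper, incurs expected regret at least $(1-o(1))\frac{\Delta}{2(\nu+1)}\frac{\log^2T}{\log\log T}$ on some translate of any given instance, where $\Delta$ is the smallest gap.
The flat prior attains this value on every instance and is therefore the best prior, whereas an upper confidence bound policy has logarithmic regret uniformly over translates.
The cause is probability matching, the agreement of credible levels with frequentist coverage.
In arbitrary models, we prove that sampling from any consistent, exactly matching distribution has regret $\mathcal{O}(\log^2T)$, and that it misses the asymptotic lower bound whenever a bad arm can imitate the best one.
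For the reference prior, we obtain logarithmic but suboptimal regret in every log-concave location-scale family, and nearly linear regret in a model where matching is only approximate.
\end{abstract}

\section{Introduction}
In a stochastic multi-armed bandit problem, an agent repeatedly chooses one of $K$ arms and receives a reward from the distribution of that arm.
The distributions belong to a known model, but their parameters are unknown.
Performance is measured by the \emph{regret}, the loss in mean reward relative to always playing the best arm.
\citet{lai} and \citet{bk} showed that the regret of any reasonable policy grows at least logarithmically in the horizon $T$, and they identified the constant.
A policy that attains this constant is called asymptotically optimal.

Thompson sampling (TS) draws a mean for each arm from its posterior and plays the arm with the largest draw \citep{thompson}.
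Its guarantees depend on the prior.
For Gaussian rewards with unknown variance, the prior $\sigma^{-k}$ is asymptotically optimal if $k<1$ and fails if $k\ge1$ \citep{honda}.
\citet{source} found the same threshold for uniform rewards with unknown support, and \citet{pareto} found a similar one for Pareto rewards.
In all three models the reference prior sits at the threshold.
\citet{source} argued that a default prior should be invariant, suggested the reference prior as a baseline for new models, and raised the following question, which we paraphrase.
\begin{quote}
Can one choose the prior, in any bandit model and without knowledge of the parameters, so that TS performs well?
\end{quote}

Existing results do not settle this question.
The general analysis of \citet{baudry} gives sufficient conditions for a modified form of TS.
The guarantee of \citet{sellke} covers general priors, but it concerns mistakes averaged over the prior.
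Known negative results concern particular priors, priors with little mass on the truth \citep{liu}, or structured problems \citep{endopt}.

We answer the question negatively in a regular one-parameter model, the location family with Student-$t$ noise.
An agent with no knowledge of the location needs a regret bound that does not depend on the origin of the reward scale.
Robust upper confidence bound (UCB) policies have such a bound of order $\log T$ \citep{bubeck}.
We show that no prior gives TS such a bound.
The best achievable order is $\log^2T/\log\log T$, and we determine its leading constant.

The proof rests on \emph{probability matching}, a standard criterion for noninformative priors \citep{welch}.
We therefore study matching in general models.
This explains why the reference prior keeps appearing at the threshold, and shows when it can serve as a baseline.
Table~\ref{tab} lists the results, and our contributions are as follows.
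\begin{itemize}
\item Under noise with polynomial tails, we find the exact asymptotic regret of TS with the flat prior, and prove that no prior does better uniformly over translations.
\item In any model, we show that consistency and exact matching limit the regret to $\mathcal{O}(\log^2T)$ and, under a simple overlap condition, rule out asymptotic optimality. The sampling distribution need not be a posterior, and no arm is assumed to be known.
\item For the reference prior in log-concave location-scale families, we prove logarithmic regret, and compute the exact constant when the second arm is known. We also show that the reference prior is not a safe baseline when matching is only approximate.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Model & Prior or sampler & Expected regret & Result\\
\midrule
Location, density $\asymp|x|^{-\alpha}$ & any prior (worst translate) & $\ge(1-o(1))\frac{\Delta_2}{2\alpha}L^2/\log L$ & Thm.~\ref{thm:main}\\
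 & flat & $\sim\frac{\Delta_2}{2\alpha}L^2/\log L$ & Thm.~\ref{thm:main}\\
Any location family & flat & $\mathcal{O}(L^2/\log L)$ & Thm.~\ref{thm:up}\\
Any model & matching, consistent & $\mathcal{O}(L^2)$ & Thm.~\ref{thm:up}\\
Bounded unimodal LS & matching, consistent & not optimal & Cor.~\ref{cor}\\
Log-concave LS & reference & $\mathcal{O}(L)$ & Thm.~\ref{thm:up}\\
$\mathcal{N}(\theta,\theta^{2k})$ & reference & $\Omega(T^{1-1/k})$ & Prop.~\ref{prop}\\
\bottomrule
\end{tabular}
\caption{Regret of TS. Here $L=\log T$, $\Delta_2$ is the smallest gap, and LS stands for location-scale.}
\label{tab}
\end{table}

\section{Preliminaries}
In this section, we fix the notation and recall the asymptotic lower bound.

\subsection{Problem Formulation}
A model is a family $\{P_\theta\}$ of reward distributions with finite means $\mu(\theta)$.
An instance assigns a parameter $\theta_i$ to each of $K\ge2$ arms.
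We write $\mu_i=\mu(\theta_i)$ and $\Delta_i=\mu_1-\mu_i$, and assume $\mu_1>\mu_2\ge\dots\ge\mu_K$.
If $j(t)$ is the arm played at round $t$, the regret is $\reg(T)=\sum_{t\le T}\Delta_{j(t)}$.
Let
\[
R^*=\sum_{i=2}^K\frac{\Delta_i}{\inf_{\theta:\mu(\theta)>\mu_1}\mathrm{KL}(P_{\theta_i};P_\theta)}.
\]
Suppose a policy has expected regret $o(T^a)$ for every $a>0$ on every instance. Then
\begin{equation}\label{eq:bk}
\PP[\reg(T)\ge r\log T]\to1\qquad\text{for every }r<R^*.
\end{equation}
This is the form in which the lower bound is proved in Theorem~2 of \citet{lai} and in the proof of Theorem~1 of \citet{bk}.
A policy is asymptotically optimal if $\limsup_T\E[\reg(T)]/\log T\le R^*$ on every instance.

Let $f$ be a density with mean zero.
Its \emph{location family} consists of the densities $f(x-\mu)$, and its \emph{location-scale (LS) family} consists of the densities $\sigma^{-1}f((x-\mu)/\sigma)$.
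In a location family, a \emph{translate} of an instance adds the same constant to all the means.
We write $\wreg(T)$ for the supremum of $\E[\reg(T)]$ over the translates of a given instance.
All translates have the same gaps and the same $R^*$.

Throughout, $L=\log T$.
The positive constants $c$ and $C$ may change from line to line.
They may depend on the model, the prior, and the instance, but not on $T$ or on the sample size $n$.

\section{Thompson Sampling and Probability Matching}
In this section, we describe TS for a general sampling distribution and define the two properties used in the analysis.

\subsection{Thompson Sampling}
A \emph{sampler} is a sequence of distributions $Q_n(\cdot\mid x_1,\dots,x_n)$ on $\R$, defined for $n\ge n_0$.
TS first plays every arm $n_0$ times.
In each later round, it draws one sample per arm, independently, from the sampler applied to the rewards of that arm.
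It plays the arm with the largest sample and breaks ties uniformly at random.
For TS with a prior $\pi$, the distribution $Q_n$ is the posterior of the mean.
The prior is common to all arms and does not depend on $T$.

For a threshold $y$, we write
\[
p_n(y)=Q_n\big((y,\infty)\mid X_1,\dots,X_n\big),\qquad
o_n(y)=\frac{1-p_n(y)}{p_n(y)},\qquad
Z_m(y)=\sum_{n\ge m}o_n(y).
\]
An additional first subscript, as in $p_{i,n}$, specifies the arm.

\begin{definition}
A sampler is \emph{matching} if $p_n(\mu(\theta))$ is uniform on $(0,1)$ under $P_\theta$, for all $\theta$ and all $n\ge n_0$.
It is \emph{consistent} if, for every $\theta$ and $\epsilon>0$, a draw $\tmu$ from $Q_n$ satisfies $\PP_\theta[|\tmu-\mu(\theta)|\ge\epsilon]\le Ce^{-cn}$.
\end{definition}
A matching sampler is also known as an exact confidence distribution \citep{xie}.
If a sampler is matching and consistent, then $Z_{n_0}(y)<\infty$ almost surely for $y<\mu(\theta)$, because every $p_n(y)$ is positive and $\sum_n(1-p_n(y))$ has finite mean.

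\subsection{Noninformative Priors in Location and LS Families}
In a location family, the reference prior is the flat prior $\dx\mu$, and we take $n_0\ge1$.
In regular cases it is also the Jeffreys prior.
In an LS family, the reference prior is $\dx\mu\,\dx\sigma/\sigma$, and we take $n_0\ge2$.
The exact matching property of these priors is classical \citep{pitman}.
We use it in the following form, which needs no regularity of $f$.

\begin{lemma}\label{lem:pivot}
In every location family and every LS family, the reference posterior is almost surely proper, matching, and consistent.
Moreover, let $(\tmu,\ts)$ be a posterior draw after $n$ rewards with $(\mu,\sigma)=(0,1)$, where $\ts=1$ in a location family.
Then $\PP[|\tmu|+|\ts-1|\ge\epsilon]\le Ce^{-cn}$ for each $\epsilon>0$, and for every $\delta$,
\begin{equation}\label{eq:pivot}
p_n(-\delta)\quad\text{and}\quad p_n(\tmu-\delta\ts)\quad\text{have the same distribution.}
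\end{equation}
\end{lemma}

\subsection{Why Matching Is Costly}
We first explain the mechanism informally.
As \citet{honda} observed, the expected regret of TS can be dominated by rare runs in which the best arm is underestimated and then ignored for a long time; see also \citet{fan}.
After $n$ rewards, arm $1$ waits about $1/p_n(\mu_2)$ rounds.
Under matching, $p_n(\mu_1)$ is a uniform variable $U$, and $\E[\min(1/U,T)]\approx\log T$.
Each sample size therefore costs at most about $\log T$.
It costs a fixed share of $\log T$ if the misleading data are comparably likely under the means $\mu_1$ and $\mu_2$.

When the scale is unknown, the misleading data form a tight cluster below $\mu_2$, and this share is positive but decays geometrically in $n$.
When the density decays like $|x|^{-\alpha}$, a cluster at distance much larger than $n$ is almost equally likely under the two means.
Such clusters account for the values of $p_n$ below roughly $n^{-\alpha n}$.
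Sample size $n$ then costs about $\log T-\alpha n\log n$ rounds, and the sum over $n$ is about $\log^2T/(2\alpha\log\log T)$.

A general prior is not matching at each parameter, but its posterior is matching on average over the prior itself.
This average property suffices for a lower bound on the worst translate.

\section{Main Results}
This section states the results. The proofs are given in the appendix.

We say that $f$ has \emph{polynomial tails of order} $\alpha>2$ if it is continuously differentiable and, for some constant $B$ and all $x$,
\begin{equation}\label{eq:H}
c\,w(x)\le f(x)\le C\,w(x),\qquad \left|\frac{f'(x)}{f(x)}\right|\le\frac{B}{1+|x|},\qquad\text{where }w(x)=(1+|x|)^{-\alpha}.
\end{equation}
The Student-$t$ density with $\nu>1$ degrees of freedom satisfies this with $\alpha=\nu+1$.
In this model, a prior is any nonzero measure $\pi$ with $\int w^{n_0}\dx\pi<\infty$, which is exactly the condition for the posteriors to be proper.

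\begin{theorem}\label{thm:main}
Consider a location family with polynomial tails of order $\alpha$, any $n_0\ge1$, and any instance.
\begin{enumerate}
\item[(i)] For every prior, TS satisfies
\[
\liminf_{T\to\infty}\ \frac{\log\log T}{\log^2T}\,\wreg(T)\ \ge\ \frac{\Delta_2}{2\alpha}.
\]
\item[(ii)] With the flat prior, the expected regret is the same on all translates, and
\[
\lim_{T\to\infty}\ \frac{\log\log T}{\log^2T}\,\E[\reg(T)]\ =\ \frac{\Delta_2}{2\alpha}.
\]
\end{enumerate}
\end{theorem}
Thus the flat prior is asymptotically minimax among all priors, including the constant.
The loss is due to posterior sampling itself.
The noise has a finite central moment of some order larger than one, so the median-of-means UCB policy of \citet{bubeck} has $\wreg(T)=\mathcal{O}(\log T)$.

Part (i) allows the bad translate to depend on $T$.
For invariant priors, the failure occurs on every fixed instance.
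Indeed, a prior proportional to each of its translates has the form $e^{\lambda\mu}\dx\mu$, and a proper posterior forces $\lambda=0$, so part (ii) applies.
Notice also that the leading number of mistakes in (ii) does not decrease when the gap grows or the noise scale shrinks.

The next theorem shows that matching never costs much more than this.

\begin{theorem}\label{thm:up}
On every instance, the expected regret of TS is
\begin{enumerate}
\item[(i)] $\mathcal{O}(\log^2T)$ for every matching and consistent sampler in every model, and in particular for the reference prior in every LS family;
\item[(ii)] $\mathcal{O}(\log^2T/\log\log T)$ for the flat prior in every location family;
\item[(iii)] $\mathcal{O}(\log T)$ for the reference prior in every LS family with log-concave $f$.
\end{enumerate}
\end{theorem}
Part (ii) is sharp by Theorem~\ref{thm:main}.
Part (iii) includes the Gaussian and uniform models, for which \citet{honda} and \citet{source} give only lower bounds under the reference prior.

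We next show that matching also prevents optimality.
Define the \emph{overlap}
\[
\kappa_n(y)=\sup\Big\{\text{total mass of }\Lambda\ :\ \Lambda\text{ is a measure on }\{\theta:\mu(\theta)\le y\},\ \int P_\theta^{\otimes n}\,\Lambda(\dx\theta)\le P_{\theta_1}^{\otimes n}\Big\}.
\]
It is the largest probability with which the first $n$ rewards of the best arm can be regarded as coming from an arm with mean at most $y$.

\begin{theorem}\label{thm:low}
In any model, for every matching and consistent sampler, every instance, and every $y<\mu_2$,
\[
\liminf_{T\to\infty}\frac{\E[\reg(T)]}{\log T}\ \ge\ R^*+\Delta_2\,\E\big[e^{-Z_{2,n_0}(y)}\big]\sum_{n\ge n_0}\kappa_n(y),
\]
and the expectation on the right is positive.
\end{theorem}

\begin{corollary}\label{cor}
The excess over $R^*$ in Theorem~\ref{thm:low} is positive, for a suitable $y$, in the following cases:
\begin{enumerate}
\item[(i)] an LS family with bounded unimodal $f$, on every instance with $P_{\theta_1}[X<\mu_2]>0$;
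\item[(ii)] the family of exponential distributions, on every instance.
\end{enumerate}
\end{corollary}
\begin{proof}
It suffices to find $\theta$ with $\mu(\theta)<\mu_2$ and $P_\theta\le CP_{\theta_1}$, since then $\kappa_n(\mu(\theta))\ge C^{-n}$.
In (ii), any exponential distribution with mean below $\mu_2$ works.
In (i), standardize arm $1$ to have density $f$, and take $x_0<\mu_2$ with $f(x_0)>0$.
Let $P_\theta$ be the law of $(1-s)x_0+sX$, whose mean is below $\mu_2$ for small $s>0$.
Its density at $x=(1-s)x_0+sz$ is $f(z)/s$, and unimodality gives $f(x)\ge\min(f(z),f(x_0))\ge f(z)f(x_0)/\|f\|_\infty$.
\end{proof}

Hence no other consistent confidence distribution can repair the suboptimality of the reference prior.
Case (ii) applies to the Jeffreys prior $\dx\mu/\mu$.
Its posterior is matching and consistent because $\sum_jX_j/\mu$ has the same gamma law under the posterior and under sampling.
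It follows that the optimality theorem of \citet{korda} for one-dimensional exponential families does not hold for this family, and needs an additional hypothesis.

The lower bounds of \citet{honda} and \citet{source} are proved for two arms with the mean of arm $2$ known, so that its sample always equals $\mu_2$.
In that setting, we can find the price of matching exactly.

\begin{theorem}\label{thm:exact}
Consider an LS family with log-concave $f$. Let $K=2$ and $n_0=2$, suppose $\mu_2$ is known, and put $\delta=\Delta_2/\sigma_1$.
TS with the reference prior satisfies
\[
\lim_{T\to\infty}\frac{\E[\reg(T)]}{\log T}=\Delta_2\sum_{n\ge2}\rho_n(\delta),\qquad
\rho_n(\delta)=\frac{\int_0^\infty t^{n-1}f(-\delta-t)^n\,\dx t}{\int_0^\infty t^{n-1}f(-t)^n\,\dx t}.
\]
In the uniform and Gaussian models, the lower limit for every matching sampler is at least this value.
\end{theorem}
For uniform rewards with support of length $\sigma_1$, the limit equals $\frac{\sigma_1}{2}\max(0,1-2\Delta_2/\sigma_1)^2$.

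Finally, the protection in Theorem~\ref{thm:up} comes from exact matching.
In a regular one-parameter model, the reference prior is the Jeffreys prior \citep{ghosh}, which is matching only to first order in general \citep{welch}.
This is not enough.

\begin{proposition}\label{prop}
Fix $k>1$ and consider the model $\{\mathcal{N}(\theta,\theta^{2k}):0<\theta<1\}$.
TS with the Jeffreys prior and $n_0=1$ has expected regret $\Omega(T^{1-1/k})$ on every instance.
\end{proposition}

\section{Conclusion}
We determined the best prior for TS in location families with polynomial tails, and showed that even this prior has superlogarithmic regret.
The choice of a prior therefore cannot give TS a logarithmic, location-free guarantee in every model.
Exact probability matching accounts both for this failure and for the borderline behavior of the reference prior.
It keeps the regret within $\mathcal{O}(\log^2T)$, and it excludes asymptotic optimality whenever the overlap is positive.

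Three questions remain open here.
Theorem~\ref{thm:main}(i) does not address the asymptotic regret of a non-invariant prior on one fixed instance.
It also does not cover priors that depend on the horizon or correlate the arms.
Finally, we have not found the exact constant of Theorem~\ref{thm:exact} when all arms are unknown.

\appendix

\section{Details on the Reference Posterior}
\begin{proof}[Proof of Lemma~\ref{lem:pivot}]
By equivariance, assume $(\mu,\sigma)=(0,1)$, and write $X=(X_1,\dots,X_n)$.
In an LS family, the posterior density of $(m,s)=(-\mu/\sigma,1/\sigma)$ is proportional to
\begin{equation}\label{eq:post}
s^{n-2}F(m,s),\qquad F(m,s)=\prod_{j\le n}f(m+sX_j),\qquad s>0.
\end{equation}
Write a point of $\R^n$ as $m\mathbf 1+sz$, with $z$ a unit vector orthogonal to $\mathbf 1$.
Lebesgue measure is then proportional to $s^{n-2}\dx m\,\dx s\,\dx z$.
Hence \eqref{eq:post} also describes the conditional law of the data given the half-plane $\{m\mathbf 1+sX:s>0\}$ that contains them.
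So the posterior is almost surely proper, and the residual vector $\tilde X=(X-\tmu\mathbf 1)/\ts$ has the same law as $X$.
In a location family, the same argument applies with the line $\{m\mathbf 1+X\}$.

By equivariance, $p_n(-\delta)$ computed from $\tilde X$ equals $p_n(\tmu-\delta\ts)$ computed from $X$.
This proves \eqref{eq:pivot}.
The posterior has a density, so $p_n(\tmu)$ is uniform, and $\delta=0$ gives matching.

Choose two distinct levels at which the quantiles of $f$ are unique.
By Hoeffding's inequality, outside an event of probability $Ce^{-cn}$, the empirical quantiles of both $X$ and $\tilde X$ at these levels are within any fixed $\eta>0$ of the true ones.
Since $X=\tmu\mathbf 1+\ts\tilde X$, this forces $|\tmu|+|\ts-1|\le C\eta$ when $\eta$ is small.
\end{proof}

\section{Proofs of the Upper Bounds}
In all proofs, the reward sequences of the arms are drawn in advance.

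\subsection{Regret Decomposition and Proof of Theorem~\ref{thm:up}(i)}
Let $S_n(y)=\E[\min(o_{1,n}(y),T)]$.

\begin{lemma}\label{lem:dec}
For a matching and consistent sampler and any $y\in(\mu_2,\mu_1)$,
\[
\E[\reg(T)]\le\Delta_2\sum_{n_0\le n\le CL}S_n(y)+\mathcal{O}(L).
\]
\end{lemma}
\begin{proof}
Let $M(y)$ count the rounds up to $T$ in which all samples are at most $y$.
We use the comparison of \citet{agrawal}.
Condition on the rewards and the past, and suppose arm $i$ has $n$ rewards.
The probability that all samples are at most $y$ is $o_{i,n}(y)$ times the probability that only the sample of arm $i$ exceeds $y$.
The latter event plays arm $i$, which happens at most once for each $n$.
Therefore, for every $i$,
\begin{equation}\label{eq:AG}
\E[M(y)\mid\text{rewards}]\le\sum_{n\ge n_0}\min(o_{i,n}(y),T).
\end{equation}
Since $\min(o_n,T)\le(T+1)(1-p_n)$, consistency gives $\sum_{n>CL}S_n(y)=\mathcal{O}(1)$ for large $C$.

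Choose $y'<\mu_2$ above all means that are smaller than $\mu_2$.
For $i=1,2$, matching, consistency, and H\"older's inequality give
\[
\E\sqrt{o_{i,n}(y')}\le\E\big[p_{i,n}(y')^{-3/4}\big]^{2/3}\,\E\big[1-p_{i,n}(y')\big]^{1/3}\le Ce^{-cn}.
\]
Take the geometric mean of \eqref{eq:AG} for $i=1$ and $i=2$, and use the independence of the two arms.
This gives $\E[M(y')]\le\prod_{i=1,2}\sum_n\E\sqrt{o_{i,n}(y')}=\mathcal{O}(1)$.

For $i\ge2$, put $y_i=y$ if $\mu_i=\mu_2$ and $y_i=y'$ otherwise.
The expected number of plays of arm $i$ with a sample above $y_i$ is at most $CL+T\sum_{n>CL}\E[p_{i,n}(y_i)]=\mathcal{O}(L)$.
After the initial plays, every other suboptimal play is either counted by $M(y')$, or is counted by $M(y)$ and costs $\Delta_2$.
\end{proof}

Since $p_{1,n}(y)\ge p_{1,n}(\mu_1)$, matching gives $S_n(y)\le\int_0^1\min(\frac{1-u}{u},T)\,\dx u=\log(T+1)$.
This proves Theorem~\ref{thm:up}(i).

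\subsection{Proof of Theorem~\ref{thm:up}(ii) and the Upper Bound in Theorem~\ref{thm:main}(ii)}
Take $\mu_1=0$ and $\delta=\Delta_2/2$, and let $y_0$ be a posterior median.
By \eqref{eq:pivot},
\[
S_n(-\delta)\le\E\int\min\Big(\frac1{p_n(y-\delta)},T\Big)Q_n(\dx y).
\]
We split the inner integral into three parts.
The region $y\le y_0$ contributes at most $1$.
Any interval $(a,a+\delta]$ contributes at most $1$, since its mass is at most $p_n(a)$ and the integrand is at most $1/p_n(a)$.
The region $y>y_0+R$ contributes at most $\int_0^{p_n(y_0+R)}\min(1/u,T)\,\dx u$.
Hence, for every $R>0$,
\begin{equation}\label{eq:split}
S_n(-\delta)\le3+R/\delta+\E\big[\log_+\big(Tp_n(y_0+R)\big)\big].
\end{equation}

\paragraph{General $f$.}
Let $\hat m$ be the sample median and $q=Q_n(\{\mu:|\mu-\hat m|>R/2\})$.
If $q<1/2$, then $|y_0-\hat m|\le R/2$, so $p_n(y_0+R)\le q$.
The same inequality is trivial if $q\ge1/2$.
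Since $\tilde X$ has the law of $X$ and $f$ has a finite mean,
\[
\E[q]=\PP[|\hat m|>R/2]\le2^n\,\PP[|X_1|>R/2]^{n/2}\le(C/R)^{n/2}.
\]
By Jensen's inequality, the last term of \eqref{eq:split} is at most $\log(1+T(C/R)^{n/2})$.
With $R=\sqrt L$, the sum of \eqref{eq:split} over $n\le CL$ is $\mathcal{O}(L^2/\log L)$.
Lemma~\ref{lem:dec} gives Theorem~\ref{thm:up}(ii).

\paragraph{Polynomial tails.}
We have $w(x)w(\mu)\le w(x-\mu)\le w(\mu)/w(x)$.
Bounding the normalizing constant of the posterior from below by the integral over $[0,1]$, we obtain, for $r\ge1$,
\[
p_n(r)\le r^{1-\alpha n}\prod_{j\le n}Cw(X_j)^{-2}.
\]
Since $\E[w(X_1)^{-1/\alpha}]<\infty$, Markov's inequality shows that the product is at most $e^{Cn}$ outside an event of probability $e^{-n}$.
By consistency, $y_0\ge-1$ outside an event of probability $Ce^{-cn}$.
The last term of \eqref{eq:split} is therefore at most
\[
\big(L+Cn-(\alpha n-1)\log(R-1)\big)_++CLe^{-cn}.
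\]
With $R=L/\log^2L$, the sum of \eqref{eq:split} over $n\le CL$ is at most $(1+o(1))L^2/(2\alpha\log L)$.
Lemma~\ref{lem:dec} gives the upper bound in Theorem~\ref{thm:main}(ii).

\subsection{Proof of Theorem~\ref{thm:up}(iii)}
\begin{lemma}\label{lem:lc}
Let $f$ be log-concave, $(\mu,\sigma)=(0,1)$, and $\delta>0$.
Under the reference prior, $\PP[p_n(-\delta)\le u]\le Ce^{-cn}u$ for all $u\le1/2$.
For fixed $n$, we have $\PP[p_n(-\delta)\le u]/u\to\rho_n(\delta)$ as $u\to0$.
\end{lemma}
Integrating the tail of $o_n$ and using consistency, this lemma gives
\begin{equation}\label{eq:dom}
S_n(-\delta)\le Ce^{-cn}(1+L).
\end{equation}
Theorem~\ref{thm:up}(iii) then follows from Lemma~\ref{lem:dec}.

\begin{proof}[Proof of Lemma~\ref{lem:lc}]
Let $\Pi$ be the posterior \eqref{eq:post}, which is log-concave in $(m,s)$.
For a threshold $y$, put $W=(\mu-y)/\sigma=-m-ys$ and $r(y)=\Pi[W>\delta]/\Pi[W>0]\le1$.
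Let $y_u$ be the smallest solution of $p_n(y_u)=u$.
By \eqref{eq:pivot},
\[
\PP[p_n(-\delta)\le u]=u\,\E[r(y_u)].
\]
Fix $x_1>0$ with $\PP[X_1>x_1]\le1/4$, a large constant $C_0$, and a constant $R\ge\max(\delta,2x_1)$ to be chosen below.
Outside an event of probability $Ce^{-cn}$, the following three statements hold:
\[
F(0,1)\ge e^{-C_0n}\|f\|_\infty^n,\qquad \#\{j:X_j\le x_1\}\ge n/2,\qquad \Pi\big[|m|+R|s-1|>\delta/4\big]\le e^{-cn}.
\]
The first follows from Markov's inequality and $\int\sqrt f<\infty$, the second from Hoeffding's inequality, and the third from Lemma~\ref{lem:pivot}.
It suffices to show $r(y_u)\le Ce^{-cn}$ on this event, and we may assume $e^{-cn}<1/2$.
The third statement gives $p_n(-\delta/4)>1/2$, so $y_u\ge-\delta/4$.

\emph{Case $-\delta/4\le y\le R$.}
The survival function $G$ of $W$ is log-concave \citep{prekopa}, so $G(x+\delta/2)/G(x)$ is nonincreasing in $x$.
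The third statement gives $G(-y-\delta/4)\ge1/2$ and $G(-y+\delta/4)\le e^{-cn}$.
Since $-y-\delta/4\le0$, we obtain $r(y)\le G(\delta/2)/G(0)\le2e^{-cn}$.

\emph{Case $y>R$.}
The mean is interior to the support, so $f(0)>0$.
Choose $A$ such that $\|f\|_\infty\sup_{x\le-A/2}f(x)\le(f(0)/16)^2$.
On the set $\{W>0,\ sy>A\}$, at least half of the values $m+sX_j$ are below $-A/2$, so $F\le(f(0)/16)^n$.
The map $(m,s)\mapsto(m,s)/2$ preserves $\{W>0\}$ and multiplies $s^{n-2}\dx m\,\dx s$ by $2^{-n}$.
On this set it multiplies $F$ by at least $4^n$, because $F(m/2,s/2)\ge\sqrt{F(m,s)f(0)^n}$.
Thus
\[
\Pi[W>0,\ sy>A]\le2^{-n}\,\Pi[W>0].
\]
On the set $\{W>\delta,\ sy\le A\}$, apply the map $(m,s)\mapsto(1-\epsilon)(m,s)+\epsilon(0,1)$ with $\epsilon=\delta/(y+\delta)$.
Its image lies in $\{W>0\}$, and its Jacobian is $(1-\epsilon)^2$.
It multiplies $s$ by at least $(1-\epsilon)(1+\delta/A)$.
By log-concavity and the first statement, it multiplies $F$ by at least $e^{-C_0n\epsilon}$.
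The posterior mass is therefore multiplied by at least $(1-\epsilon)^n(1+\delta/A)^{n-2}e^{-C_0n\epsilon}$.
This exceeds $ce^{cn}$ once $R$ is large, because $\epsilon\le\delta/R$.
Hence $r(y)\le Ce^{-cn}$, which proves the first claim.

For the second claim, fix the data and substitute $t=sy$.
Up to a factor independent of $\delta$,
\[
\Pi[W>\delta]\ \propto\iint_{0<t<-m-\delta}t^{n-2}\prod_jf(m+tX_j/y)\,\dx t\,\dx m.
\]
For $y>2\max_j|X_j|$, the arguments of $f$ are at most $m/2$, and $f$ has exponential tails.
By dominated convergence, the integral tends to $\frac1{n-1}\int_0^\infty t^{n-1}f(-\delta-t)^n\dx t$ as $y\to\infty$.
This also holds for $\delta=0$, where the limit is positive.
So $y_u\to\infty$ and $r(y_u)\to\rho_n(\delta)$ as $u\to0$, and bounded convergence completes the proof.
\end{proof}

\section{Proofs of the Lower Bounds}
\subsection{The Waiting Time of the Best Arm}
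When the other arms are unknown, an unusually low sample from them can release arm $1$.
The next lemma controls this effect.

\begin{lemma}\label{lem:wait}
Condition on the rewards, and fix a threshold $y$ and an arm $i\ge2$.
From any state in which arm $1$ has $n$ rewards and arm $i$ has $m$ rewards, the probability that arm $1$ is not played in the next $t$ rounds is at least $e^{-Z_{i,m}(y)}(1-p_{1,n}(y))^t$.
\end{lemma}
\begin{proof}
Assume $Z_{i,m}(y)<\infty$ and use induction on $t$, the case $t=0$ being trivial.
Consider the next samples of arms $2,\dots,K$.
Let $a$ be the probability that their maximum exceeds $y$ and arm $i$ wins among them.
Let $b$ be the probability that their maximum exceeds $y$ and another arm wins.
As in \eqref{eq:AG}, we have $1-a-b\le a\,o_{i,m}(y)$.
Independently, the sample of arm $1$ is at most $y$ with probability $1-p_{1,n}(y)$.
By the induction hypothesis, the probability for $t+1$ rounds is at least
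\[
(1-p_{1,n}(y))^{t+1}e^{-Z_{i,m}(y)}\big(ae^{o_{i,m}(y)}+b\big).
\]
The last factor is at least $a+a\,o_{i,m}(y)+b\ge1$.
\end{proof}

Let $G_n$ be the number of rounds after the initial plays in which arm $1$ has $n$ rewards and is not played.
Put $G_n=\infty$ if arm $1$ never obtains $n$ rewards.
For $n_0\le N\le T/2$ and $T'=\lfloor T/(2N)\rfloor$, we have, once $T\ge Kn_0$,
\begin{equation}\label{eq:G}
\reg(T)\ge\Delta_2\sum_{n=n_0}^N\min(G_n,T').
\end{equation}
Indeed, either all these waits end by round $T$, or the other arms are played at least $T-N\ge NT'$ times.
Define the decreasing function $g(p)=\sum_{t=1}^{T'}(1-p)^t$.
It satisfies
\begin{equation}\label{eq:g}
g(p)\ge\tfrac14\min(1/p,T')\quad\text{for }p\le\tfrac12,\qquad\qquad \int_0^ug\ge\log(T'u)-C\quad\text{for }0<u\le1.
\end{equation}
Lemma~\ref{lem:wait}, \eqref{eq:G}, and the independence of the arms give
\begin{equation}\label{eq:master}
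\E[\reg(T)]\ge\Delta_2\,\E\big[e^{-Z_{2,n_0}(y)}\big]\sum_{n=n_0}^N\E\big[g(p_{1,n}(y))\big].
\end{equation}

\subsection{Proofs of Theorem~\ref{thm:low} and Proposition~\ref{prop}}
\begin{proof}[Proof of Theorem~\ref{thm:low}]
Put $s=\E[e^{-Z_{2,n_0}(y)}]$, which is positive because $Z_{2,n_0}(y)<\infty$ almost surely.
If $\mu(\theta)\le y$, then $p_n(y)\le p_n(\mu(\theta))$, so matching gives $\E_\theta[(1-p_n(y))^t]\ge1/(t+1)$.
By the definition of the overlap and Lemma~\ref{lem:wait},
\begin{equation}\label{eq:tail}
\PP[G_n\ge t]\ge\frac{s\,\kappa_n(y)}{t+1}.
\end{equation}
Fix $N$, and let $x=rL$ with $r=0$ or $0<r<R^*$.
Write $\reg(T)=\min(\reg(T),x)+(\reg(T)-x)_+$.
Theorem~\ref{thm:up}(i) allows us to apply \eqref{eq:bk}, so the first term has mean $(1-o(1))x$.
By \eqref{eq:G}, the second term is at least $\sum_{n\le N}(\Delta_2\min(G_n,T')-x)_+$.
Summing \eqref{eq:tail} over $\lceil x/\Delta_2\rceil<t\le T'$ shows that its mean is at least $(1-o(1))L\Delta_2s\sum_{n\le N}\kappa_n(y)$.
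Let $r\to R^*$ and $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
The Fisher information is $(1+2k^2\theta^{2k-2})\theta^{-2k}$, so the prior density is within constant factors of $\theta^{-k}$.
The posterior is proper whenever the first reward is nonzero.
Fix $y\in(0,\mu_2)$.

The empirical mean and variance of arm $2$ converge almost surely.
Its average log-likelihood therefore converges, uniformly on each interval $[\epsilon,1)$, to a continuous function with unique maximum at $\mu_2$.
Near zero it is eventually below $-c\theta^{-2k}$.
Hence $o_{2,n}(y)$ decays exponentially, and $Z_{2,1}(y)<\infty$ almost surely.

Suppose the first reward of arm $1$ is $x\in(0,y/2)$.
The unnormalized posterior mass of $(y,1)$ is at most $C$, and that of $[x,x+x^k]$ is at least $cx^{-k}$.
So $p_{1,1}(y)\le Cx^k$.
The event $0<x<T^{-1/k}$ has probability at least $cT^{-1/k}$, and $p_{1,1}(y)\le C/T$ on it.
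Apply \eqref{eq:g} and \eqref{eq:master} with $N=1$.
\end{proof}

\subsection{Two Lemmas on Arbitrary Priors}
We now assume \eqref{eq:H} and fix a prior and an instance.
We write $\E_b$ for the expectation over the rewards of a single arm with mean $b$.
The first lemma shows that, unless the worst-case regret is linear, the samples of an arm stay close to or above its mean, uniformly in the location.

\begin{lemma}\label{lem:dich}
Either $\liminf_T\wreg(T)/T>0$, or both of the following hold:
\begin{enumerate}
\item[(a)] $\inf_b\E_b[e^{-Z_{n_0}(b-D)}]>0$ for some $D>0$;
\item[(b)] for every $\eta>0$, $\inf_b\E_b[e^{-Z_{n_1}(b-D)}]\ge1-\eta$ for some $D>0$ and some $n_1>n_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
If (a) fails, choose $b_k$ with $\E_{b_k}[e^{-Z_{n_0}(b_k-k)}]\to0$.
Otherwise, if (b) fails, choose $b_k$ with $\E_{b_k}[e^{-Z_k(b_k-k)}]<1-\eta$ for all large $k$.
Consider the translate in which arm $2$ has mean $b_k$, and subtract $b_k$ from all rewards and samples.
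The rewards then do not depend on $k$, while the prior becomes a translate $\pi_k$ of $\pi$.
We condition on the rewards and take limits as $k\to\infty$.

For $n\ge n_0$, let $\nu_{k,n}$ be the probability measure proportional to $f(-\mu)^n\pi_k(\dx\mu)$.
Along a subsequence, $\nu_{k,n}$ converges weakly on $[-\infty,\infty]$ to some $\nu_n$, for every $n$.
Let $n_*\le\infty$ be the first $n$ with $\nu_n(\R)>0$.
The posterior after $x_1,\dots,x_n$ is $\nu_{k,n}$ reweighted by $\prod_j\big(f(x_j-\mu)/f(-\mu)\big)$.
By \eqref{eq:H}, this weight is continuous, bounded away from $0$ and $\infty$, and tends to $1$ as $|\mu|\to\infty$.
Therefore,
\begin{equation}\label{eq:blind}
\text{for }n<n_*,\text{ the posterior is within total variation }o(1)\text{ of }\nu_{k,n}.
\end{equation}

Suppose $n_*=\infty$.
For fixed $T$, \eqref{eq:blind} shows that the samples asymptotically ignore the rewards.
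By symmetry, the expected number of plays of each arm tends to $T/K$, so the worst-case regret is linear.

Suppose $n_*<\infty$.
Choose a bounded open interval $I$ with $\nu_{n_*}(I)>0$.
For $D$ with $I\subset(-D,\infty)$, put
\[
V(x)=\sup_{\mu\le-D}\log f(x-\mu)-\inf_{\mu\in I}\log f(x-\mu).
\]
By monotone convergence, $\int Vf<0$ for large $D$, and we fix such a $D$.
After $n_*$ rewards of arm $2$, the posterior mass of $I$ is at least $1/Y$ for all large $k$, where $Y<\infty$ depends on the rewards but not on $k$.
Hence
\[
o_{2,n}(-D)\le Y\exp\Big(\sum_{n_*<j\le n}V(X_j)\Big)\qquad\text{for all }n\ge n_*.
\]
The right side is almost surely summable, by the law of large numbers.
In particular $Z_{2,k}(-k)\to0$ almost surely, so the sequence $b_k$ must have come from the failure of (a).

Let $n'$ be the largest $n\in[n_0,n_*)$ with $\nu_n(\{-\infty\})=1$, and put $n'=n_0-1$ if there is none.
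For $n'<n<n_*$, \eqref{eq:blind} gives $p_{2,n}(-D)\to\nu_n(\{+\infty\})>0$.
Thus $Z'=\limsup_kZ_{2,n'+1}(-D)$ is almost surely finite.
If $n'=n_0-1$, Fatou's lemma contradicts the choice of $b_k$.
So $n'\ge n_0$, and $p_{1,n'}(-D)\to0$ by \eqref{eq:blind}.

By \eqref{eq:blind} and symmetry, arm $2$ is the first arm to obtain $n'+1$ rewards with probability tending to $1/K$.
On this event, apply Lemma~\ref{lem:wait} at the first subsequent round, if any, in which arm $1$ has $n'$ rewards.
It shows that arm $1$ is played at most $n'$ times up to round $T$ with conditional probability at least $e^{-Z'}-o(1)$.
By Fatou's lemma, $\wreg(T)\ge\Delta_2(T-n')\E[e^{-Z'}]/K$, and neither $n'$ nor $Z'$ depends on $T$.
\end{proof}

The second lemma lets us average over a prior that may be improper.
It is in the spirit of the approximation of improper posteriors by \citet{stone}.

\begin{lemma}\label{lem:bayes}
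For every $\zeta>0$, there are probability laws $\mathbf P$ and $\mathbf P'$ of $(\theta,X_1,X_2,\dots)$, at total variation distance at most $\zeta$, with the following properties.
Under $\mathbf P$, the $X_j$ are independent with density $f(\cdot-\theta)$ given $\theta$.
Under $\mathbf P'$, the conditional law of $\theta$ given $X_1,\dots,X_n$ is $Q_n$, for every $n\ge n_0$.
\end{lemma}
\begin{proof}
Put $v(x)=w(\lambda x)$ with $\lambda\in(0,1)$.
Under $\mathbf P$, let the law of $\theta$ be proportional to $v^{n_0}\dx\pi$, which is a finite measure.
Let $\dx\mathbf P'/\dx\mathbf P$ be proportional to $\prod_{j\le n_0}\big(v(X_j)/v(\theta)\big)$.
The factors $v(\theta)$ cancel, so $\mathbf P'$ has the required conditional laws.

By independence, it remains to show that $\int|v(\theta+x)/v(\theta)-1|f(x)\dx x\to0$ as $\lambda\to0$, uniformly in $\theta$.
Put $r=(\lambda^{-1}+|\theta|)/2$, so that $v(\theta)=(2\lambda r)^{-\alpha}$.
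For $|x|\le r$, the ratio differs from $1$ by at most $C|x|/r\le C\lambda|x|$.
The region $|x|>r$ contributes at most
\[
\int_{|x|>r}f+Cr^{-\alpha}(2\lambda r)^\alpha\int v\ \le\ C\lambda^{\alpha-1}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Under the flat prior, TS is translation equivariant.
So the lower bound in (ii) follows from (i), which we now prove.

We may assume that (a) and (b) of Lemma~\ref{lem:dich} hold, and we only need to consider horizons with $\wreg(T)\le L^2$.
Fix $\eta\in(0,1/(2K))$.
Choose $D$ and $n_1$ that satisfy both (a) and (b), which is possible because increasing $D$ preserves both.
For each $\theta\in\R$, we use the translate with $\mu_K=\theta+D$ and the threshold $y=\theta$.
In this translate, arm $1$ has mean $\theta+D'$, where $D'=D+\Delta_K$.
Constants below may depend on $\eta$, $D$, and $n_1$, and all estimates are uniform in $\theta$ and $n$.

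Let $N=\lfloor L/\log L\rfloor$, with $T'$ and $g$ as in \eqref{eq:G} and \eqref{eq:g}.
By \eqref{eq:master} and (a),
\begin{equation}\label{eq:crude}
\sum_{n=n_0}^N\E_{\theta+D'}[g(p_n(\theta))]\le C\,\wreg(T)\le CL^2\qquad\text{for every }\theta.
\end{equation}
Put
\[
u_n=e^{-\eta L}L^{-(1+\eta)\alpha n},\qquad \mathcal I=\{n\ge n_0:u_n\ge1/T'\},
\]
and note that every $n\in\mathcal I$ is at most $N$.
For data $x\in\R^n$, define
\begin{align*}
\mathcal A_n&=\Big\{\max_jx_j-\min_jx_j\le L,\quad Q_n(\{\mu:|\mu-x_1|>L\}\mid x)\le\frac{\eta}{Kn_1}\Big\},\\
\mathcal B_n(\theta)&=\mathcal A_n\cap\{p_n(\theta)\le u_n\}.
\end{align*}

\paragraph{Step 1: the data in $\mathcal B_n(\theta)$ are far from $\theta$.}
Let $n\in\mathcal I$ and $x\in\mathcal B_n(\theta)$.
Since $\log f$ is $B$-Lipschitz, $p_n(\theta)\le e^{2Bn}u_n\le1/2$ throughout the cube $x+[0,1]^n$, for large $T$.
By \eqref{eq:g}, $g(p_n(\theta))\ge e^{-2Bn}/(4u_n)$ on this cube.
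Under the mean $\theta+D'$, the cube has probability at least $e^{-Cn}\prod_jf(x_j-\theta)$.
Since $n=o(L)$, \eqref{eq:crude} gives, for large $T$,
\[
\prod_{j\le n}f(x_j-\theta)\le CL^2e^{Cn}u_n\le L^{-(1+\eta)\alpha n}.
\]
By \eqref{eq:H}, some $x_j$ satisfies $|x_j-\theta|\ge cL^{1+\eta}$.
The range of $x$ is at most $L$, so this holds for all $j$, with a smaller $c$.
The bound on $f'/f$ then gives
\begin{equation}\label{eq:lr}
\prod_{j\le n}\frac{f(x_j-\theta-D')}{f(x_j-\theta)}\ge\exp\big(-CNL^{-1-\eta}\big)=1-o(1).
\end{equation}
Moreover, $x_1>\theta$ is impossible, since the definition of $\mathcal A_n$ would then give $p_n(\theta)\ge1/2$.
Hence $x_1<\theta-2L$, and
\begin{equation}\label{eq:early}
p_n(\theta-L)\le\frac{\eta}{Kn_1}.
\end{equation}
Define
\[
\Phi(\theta)=\sum_{n\in\mathcal I}\E_\theta\big[g(p_n(\theta))\,\mathbf 1[\mathcal B_n(\theta)]\big].
\]
By \eqref{eq:crude} and \eqref{eq:lr}, we have $\Phi(\theta)\le C\,\wreg(T)$ for every $\theta$.

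\paragraph{Step 2: the other arms rarely release arm $1$.}
Condition on the rewards, and suppose arm $1$ has just obtained $n$ rewards that lie in $\mathcal B_n(\theta)$.
As long as arm $1$ is not played, at most $Kn_1$ rounds pass before some other arm has $n_1$ rewards.
In each of these rounds, arm $1$ is played only if its sample exceeds $\theta-L$ or the sample of arm $2$ does not.
By \eqref{eq:early}, the total probability of this is at most
\[
\xi=\eta+Kn_1\sum_{n_0\le m<n_1}\big(1-p_{2,m}(\theta-L)\big).
\]
After these rounds, apply Lemma~\ref{lem:wait} to an arm with at least $n_1$ rewards. We obtain
\[
\PP[G_n\ge t\mid\text{rewards}]\ge(1-\xi)_+\exp\Big(-\sum_{i\ge2}Z_{i,n_1}(\theta)\Big)\,(1-p_{1,n}(\theta))^t.
\]
Put $e(\theta)=\sum_{n_0\le m<n_1}\E_\theta[1-p_m(\theta-L)]$.
The likelihood ratio between the means $\mu_2$ and $\theta$ is bounded for fewer than $n_1$ rewards, so $\E[\xi]\le\eta+Ce(\theta)$.
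The first two factors above do not involve the rewards of arm $1$.
By (b), their product has mean at least $1-K\eta-Ce(\theta)$.
Summing over $t\le T'$ and using \eqref{eq:G} and \eqref{eq:lr}, we get
\[
\wreg(T)\ge(1-o(1))\,\Delta_2\big(1-K\eta-Ce(\theta)\big)\Phi(\theta).
\]
Since $\Phi(\theta)\le C\,\wreg(T)$, this implies
\begin{equation}\label{eq:sharp}
\big(1+Ce(\theta)\big)\,\wreg(T)\ge(1-o(1))\,\Delta_2(1-K\eta)\,\Phi(\theta)\qquad\text{for every }\theta.
\end{equation}

\paragraph{Step 3: averaging over the prior.}
Apply Lemma~\ref{lem:bayes} with $\zeta=T^{-2}$.
Under $\mathbf P'$, the parameter $\theta$ and a posterior draw have the same conditional law given the data.
Hence the $\mathbf P'$-mean of $1-p_m(\theta-L)$ is at most $2\mathbf P'[|\theta-X_1|\ge L/2]=o(1)$.
It follows that $\E_{\mathbf P}[e(\theta)]=o(1)$.
Similarly, by Markov's inequality and $N=o(L)$,
\[
\mathbf P'[\mathcal A_n^c]\le N\,\mathbf P[|X_1-\theta|>L/2]+\zeta+\frac{Kn_1}{\eta}\,\mathbf P'[|\theta-X_1|>L]=o(1).
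\]
For any distribution $Q$ on $\R$, the set of $\theta$ with $Q((\theta,\infty))\le u$ has $Q$-mass at least $u$.
Therefore
\[
\mathbf P'[p_n(\theta)\le u\mid X_1,\dots,X_n]\ge u\qquad\text{for all }u\in(0,1).
\]
This is the average matching property that every prior has.
The function $g(u)\mathbf 1[u\le u_n]$ is nonincreasing and bounded by $T$, and $\mathcal A_n$ depends only on the data.
Using \eqref{eq:g} and $\log T'\sim L$, we obtain
\begin{align*}
\E_{\mathbf P}[\Phi(\theta)]&\ge\sum_{n\in\mathcal I}\Big(\mathbf P'[\mathcal A_n]\int_0^{u_n}g-T\zeta\Big)\\
&\ge(1-o(1))\sum_{n\in\mathcal I}\big(\log T'-\eta L-(1+\eta)\alpha n\log L-C\big)
=\frac{(1-\eta)^2-o(1)}{2(1+\eta)\alpha}\cdot\frac{L^2}{\log L}.
\end{align*}
Average \eqref{eq:sharp} under $\mathbf P$, let $T\to\infty$, and then let $\eta\to0$.
This proves (i). \qed

\section{Proof of Theorem~\ref{thm:exact}}
Standardize arm $1$, so that the known mean is $-\delta$.
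Since $S_n(-\delta)=\int_0^T\PP[o_n(-\delta)>x]\,\dx x$, Lemma~\ref{lem:lc} gives $S_n(-\delta)/L\to\rho_n(\delta)$.
After the initial plays, arm $2$ is played only in rounds counted by $M(-\delta)$.
The upper bound follows from \eqref{eq:AG} and dominated convergence, using \eqref{eq:dom}.

For the lower bound, Lemma~\ref{lem:lc} gives, as $t\to\infty$,
\[
\PP[G_n\ge t]\ge\E[(1-p_n(-\delta))^t]=\int_0^1t(1-u)^{t-1}\,\PP[p_n(-\delta)\le u]\,\dx u=\frac{\rho_n(\delta)+o(1)}{t}.
\]
Insert this in \eqref{eq:G} with $N$ fixed, and then let $N\to\infty$.

Now consider any matching sampler.
Since arm $2$ is known, \eqref{eq:tail} holds with $s=1$ for every $y<-\delta$.
So the lower limit of $\E[\reg(T)]/L$ is at least $\Delta_2\sum_n\kappa_n(y)$.
It suffices to show $\kappa_n(-d)\ge\rho_n(d)$ for all $d>0$, and then let $d\downarrow\delta$ using Fatou's lemma.

\paragraph{Uniform model.}
Here $f$ is the indicator of $[-\frac12,\frac12]$, and $\rho_n(d)=(1-2d)_+^n$.
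For $d<\frac12$, let $\Lambda$ put mass $(1-2d)^n$ on the uniform distribution on $[-\frac12,\frac12-2d]$, whose mean is $-d$.
This measure is admissible in the definition of $\kappa_n(-d)$.

\paragraph{Gaussian model.}
Put $r=\|x+d\mathbf 1\|$.
The density of the data is at least $h(r)=(2\pi)^{-n/2}e^{-(r+\sqrt n d)^2/2}$.
For $a>0$, the function $z\mapsto e^{-a\sqrt z}$ is the Laplace transform of a probability measure on $(0,\infty)$.
Hence $h$ is a positive mixture of functions $e^{-\lambda r^2}$ with $\lambda>0$, that is, of the densities of $\mathcal N(-d,\sigma^2)^{\otimes n}$.
In polar coordinates, its total mass is
\[
\frac{\int_0^\infty r^{n-1}e^{-(r+\sqrt nd)^2/2}\,\dx r}{\int_0^\infty r^{n-1}e^{-r^2/2}\,\dx r}=\rho_n(d),
\]
by the substitution $r=\sqrt n\,t$. \qed

\end{document}
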